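# Safe Linear Bandits Under Arbitrary Chance Constraints and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Algorithms for safe linear bandits keep the mean output of an unknown system inside a constraint set, and their guarantees depend on the shape of that set. In many applications it is the realized output that has to be safe. The known reduction to mean constraints guards against the worst subgaussian noise, which can cost a constant amount of reward in every round. We show that a learner can instead compete with a planner who knows the true noise distribution, with no condition on the geometry or on that distribution. Given a safe baseline action, our randomized algorithm keeps the probability of an unsafe output at most $\alpha$ in every round and has regret $\tilde{\mathcal O}(\sqrt{nd^3T/\alpha})$, where $d$ and $n$ are the action and output dimensions. The constraint sets are arbitrary, and the i.i.d. noise needs neither a density nor a mean. The planner resolves the constraint boundary to an arbitrarily small distance $\gamma$, which enters the bound only polylogarithmically. We prove that the dependence on $T$ and $\alpha$ is optimal up to logarithms and that $\gamma$ cannot be removed. We also give a deterministic variant.

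**INDEX TERMS** Chance constraint, safe bandit, safe learning, stochastic linear bandit.

## I. INTRODUCTION

In a safe linear bandit, an action $x_t$ earns a linear reward and produces an output $z_t=Ax_t+\eta_t$, where the matrix $A$ is unknown. Motivated by power flow constraints, Hutchinson, Zibaie, Pedarsani and Alizadeh [13] studied the non-linear requirement $Ax_t\in\mathcal G_t$. They obtained $\tilde{\mathcal O}(d\sqrt T)$ regret when the action set is star-convex and $\mathcal G_t$ is a union of convex sets that contain a common ball around the origin.

Two gaps separate this result from its application. First, power flow constraints need not have this shape, and the grid experiment in [13] replaces them with a convex subset. Second, a grid is overloaded by the realized demand $z_t$, whereas the guarantee concerns its mean. Appendix A of [13] therefore considers the chance constraint $\mathbb P(z_t\notin\mathcal G_t)\le\alpha$. It shrinks $\mathcal G_t$ enough to accommodate every subgaussian noise, and imposes the same restriction on the benchmark. The reward lost by this shrinking is not counted as regret, and it can grow linearly in $T$.

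We show that addressing the second gap also closes the first. **Under a chance constraint on the realized output, $\sqrt T$ regret is attainable for all compact action sets, all constraint sets and all i.i.d. noise distributions, by an algorithm that does not know the distribution.** Table 1 lists the results. The corresponding statement for mean constraints is false, even for a half-line and Gaussian noise (Remark 1).

The difficulty is that the probability of an unsafe output can change abruptly under a perturbation of $A$ that is far too small for least squares to detect. Our solution is to use the constraint set itself as a statistical test. If a small shift of the output changes the probability of $\mathcal G_t$, then that shift can be detected by counting past outputs in translates of $\mathcal G_t$. This yields confidence intervals for the risk of every action. The usual elliptic potential argument does not apply to them, and we bound their widths by a pigeonhole argument on subset sums of past actions.

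**TABLE 1.** Summary of results, omitting logarithmic factors.

| Result | Constrained quantity | Geometry | Noise | Benchmark | Regret |
|---|---|---|---|---|---|
| [13] | mean | star-convex, union of convex sets | subgaussian | exact | $d\sqrt T$ |
| [13, App. A] | output | the same, after shrinking | subgaussian | worst-case noise | $d\sqrt T$ |
| Theorem 2 | output, randomized action | arbitrary | arbitrary i.i.d. | true noise, resolution $\gamma$ | $\sqrt{nd^3T/\alpha}$ |
| Corollary 2 | output | star-convex, convex | log-concave i.i.d. | true noise, exact | $\sqrt{nd^3T/\alpha}$ |
| Theorem 4 (lower bound) | output, randomized action | arbitrary | known i.i.d. | true noise, resolution $\gamma$ | $\min\{T,\sqrt{dT/\alpha}\}$ |

### A. RELATED WORK

#### 1) BANDITS WITH ROUND-WISE CONSTRAINTS

Linear constraints on the mean are treated in [2], [10], [12], [17], [18]. Beyond convexity, and in addition to [13], there is a $\tilde{\mathcal O}(T^{2/3})$ bound for sets that can be covered by full-dimensional polytopes from the inside [11], and a $\tilde{\mathcal O}(\sqrt T)$ bound under a local condition on non-star-convex feature sets [20]. All of these works use least squares under subgaussian noise.

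We borrow our rules for choosing actions from this literature. Round-wise constraints on a randomized action come from [18], pulling an optimistic choice toward a safe one comes from [12], and enlarging the exploration bonus comes from [17], [18]. Our contribution is the confidence intervals that these rules are given.

#### 2) CHANCE CONSTRAINTS

When the system is known and noise samples are available, chance constraints can be handled by the scenario approach [5] or by sample approximation [16]. The latter also pays logarithmically for a small margin. Regression residuals have been used in place of noise samples in offline stochastic programming [15], where the guarantees depend on the error of the fitted regression. In bandits, besides [13], realized costs are constrained in [8] for a scalar action and subgaussian noise. We know of no earlier bandit guarantee that allows both the constraint set and the unknown noise distribution to be arbitrary.

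#### 3) ESTIMATION AND EXPLORATION

Our estimator is a tournament in the tradition of Scheffé estimates [7] and robust Hellinger tests [3]. It does not try to estimate $A$ at the best rate for the given noise, which is impossible in general even for a location parameter [6]. The observation that Gaussian noise can substitute for smoothness of a cost function is used in [14]. Our width bound has the form of an eluder dimension bound [21], and its proof adapts the classical counting argument for sets with distinct subset sums [22].

### B. PAPER ORGANIZATION

Sections II and III state the problem and the assumptions, and Section IV collects the basic tools. Section V constructs the confidence intervals, and Section VI turns them into two algorithms. Section VII gives statistical and computational lower bounds.

### C. NOTATION

We write $[T]=\{1,\dots,T\}$ and $a_+=\max(a,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. Also, $\|x\|_V=\sqrt{x^\top Vx}$, $\mathbb B$ is the closed unit ball, and $\mathcal G^c$ is the complement of $\mathcal G$. A ball of radius $R$ in a $k$-dimensional normed space contains an $h$-net of size at most $(1+2R/h)^k$, and our nets are always chosen this way. The notation $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ also hides powers of
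$$\iota:=\log\frac{ST}{\gamma\delta},$$
whose parameters are introduced below.

## II. PROBLEM SETUP

Fix a horizon $T\ge2$ and levels $\alpha,\delta\in(0,1/2]$. At the start of round $t$, an action set $\mathcal X_t\subseteq\mathbb R^d$ and a constraint set $\mathcal G_t\subseteq\mathbb R^n$ are revealed. The learner selects a distribution $\pi_t$ on $\mathcal X_t$, draws $x_t\sim\pi_t$, and sees
$$y_t=\theta^\top x_t+\epsilon_t,\qquad z_t=Ax_t+\eta_t .$$
It does not know $\theta$, $A$, or the distribution $P$ of $\eta_t$.

The *risk* of an action is $r_t(x):=P(Ax+\eta\notin\mathcal G_t)$. A learner is *safe* if, with probability at least $1-\delta$,
$$\mathbb E_{x\sim\pi_t}\,r_t(x)\le\alpha\qquad\text{for all }t\in[T].\tag{1}$$
The left side is the probability of an unsafe output in round $t$, given the past. A learner is *action-wise safe* if the same statement holds with $r_t(x_t)$ on the left side.

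For a resolution $\gamma\in(0,1]$, let
$$r_t^\gamma(x):=P\big(\operatorname{dist}(Ax+\eta,\mathcal G_t^c)<\gamma\big),$$
and put $r_t^0:=r_t$. The benchmark knows $(\theta,A,P)$, may randomize, and counts outputs within $\gamma$ of the unsafe region as unsafe. Its value and the regret are
$$v_t^\gamma:=\sup\big\{\mathbb E_\pi\theta^\top x:\ \mathbb E_\pi r_t^\gamma(x)\le\alpha\big\},\qquad R_T^\gamma:=\sum_{t=1}^T\big(v_t^\gamma-\mathbb E_{\pi_t}\theta^\top x\big)_+ ,$$
where $\pi$ ranges over distributions on $\mathcal X_t$. Taking $\gamma=T^{-100}$ in place of $\gamma=1$ changes our upper bounds by only a constant factor. Corollaries 1 and 2 treat exact benchmarks.

*Remark 1 (Mean Constraints):* Suppose that (1) were replaced by $\pi_t\{x:Ax\notin\mathcal G_t\}\le\alpha$. Take $\mathcal X_t=\{0,1\}$, $\mathcal G_t=(-\infty,1/2]$, $\theta=1$, standard Gaussian noise, $\delta\le1/8$ and $\gamma\le1/4$. By Pinsker's inequality, the instances $A=1/2\pm\gamma$ are within total variation $1/4$ during the first $1/(16\gamma^2)$ rounds. The regret at $A=1/2-\gamma$ is therefore $\Omega(\min\{T,\gamma^{-2}\})$, although the best action has margin $\gamma$. Thus randomization and a small margin do not by themselves make the problem tractable.

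## III. ASSUMPTIONS

The first assumption fixes the scale of the problem and the usual reward model.

*Assumption 1 (Boundedness):* Each $\mathcal X_t$ is a compact subset of $\mathbb B$, $\|\theta\|\le1$, and $\|A\|\le S$ for a known $S\ge1$. Given the past and $x_t$, the reward noise $\epsilon_t$ is centered and $1$-subgaussian.

The second makes past outputs representative of future ones. In this respect we ask for more than [13], where the noise distribution may change over time. We place no restriction on the distribution itself.

*Assumption 2 (Stationary Noise and Oblivious Constraints):* Given the past and $x_t$, the vector $\eta_t$ has distribution $P$. The sets $\mathcal G_1,\dots,\mathcal G_T$ are Borel and are fixed before the interaction, although they are revealed one at a time.

The third gives the learner a safe place to start.

*Assumption 3 (Baseline):* In each round the learner is given $\bar x_t\in\mathcal X_t$ with $r_t^\gamma(\bar x_t)\le\alpha/2$.

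These assumptions are in force throughout.

## IV. PRELIMINARIES

### A. CONFIDENCE BOUNDS FOR THE REWARD

Let $V_t=I+\sum_{s<t}x_sx_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s<t}y_sx_s$. Define
$$U_t(x):=\hat\theta_t^\top x+\beta\|x\|_{V_t^{-1}},\qquad \beta:=1+\sqrt{d\log(1+T)+2\log(4/\delta)} .$$

*Lemma 1 (Theorem 2 and Lemma 11 in [1]):* With probability at least $1-\delta/4$, we have $0\le U_t(x)-\theta^\top x\le2\beta\|x\|_{V_t^{-1}}$ for all $t\in[T]$ and all $x$. Moreover, $\sum_{t\le T}\|x_t\|_{V_t^{-1}}^2\le2d\log(1+T)$ always.

### B. MARTINGALE BOUNDS

We need two standard forms of Freedman's inequality [9].

*Lemma 2:* Let $Y_1,\dots,Y_N\in[0,1]$ be adapted to a filtration, with conditional means $\mu_i$ and with $N\le T$. Let $L\ge1$.

1) For predictable $c_i\in[-1,1]$ and fixed $\lambda\in(0,1]$, with probability at least $1-e^{-L}$,
$$\textstyle\sum_i c_i(\mu_i-Y_i)\le\lambda\sum_ic_i^2\mu_i+L/\lambda .$$

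2) With probability at least $1-2Te^{-L}$,
$$\textstyle\big|\sqrt{\sum_iY_i}-\sqrt{\sum_i\mu_i}\big|\le3\sqrt L .$$

*Proof:* See Appendix A. ■

### C. RISK INTERVALS

We work with the square root of a slightly smoothed risk. Define
$$g_t(z):=\big(1-\operatorname{dist}(z,\mathcal G_t^c)/\gamma\big)_+,\qquad F_t(w):=\big(\mathbb E_{\eta\sim P}\,g_t(w+\eta)^2\big)^{1/2},$$
with $g_t=0$ if $\mathcal G_t=\mathbb R^n$. The function $g_t$ is known to the learner and is $1/\gamma$-Lipschitz. By Minkowski's inequality, any root mean square of translates of $g_t$ is also $1/\gamma$-Lipschitz, and this includes $F_t$. Furthermore,
$$r_t(x)\le F_t(Ax)^2\le r_t^\gamma(x).\tag{2}$$

*Definition 1 (Risk Intervals):* Let $\underline F_t\le\overline F_t$ be continuous functions from $\mathbb B$ to $[0,1]$ that are computed before $x_t$ is chosen. Write $W_t:=\overline F_t-\underline F_t$. They are *risk intervals with budget $\Gamma$* if, however the actions are chosen, with probability at least $1-\delta/2$,
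$$\underline F_t(x)\le F_t(Ax)\le\overline F_t(x)\quad\text{for all }t\in[T],\ x\in\mathbb B,\qquad\text{and}\qquad\sum_{t=1}^TW_t(x_t)^2\le\Gamma .$$

Even for a known subgaussian $P$, combining least squares with the Lipschitz bound gives a budget proportional to $\gamma^{-2}$. The next section obtains a budget that is polylogarithmic in $1/\gamma$, for every unknown $P$.

## V. RISK INTERVALS FOR ARBITRARY SETS AND NOISE

### A. A TOURNAMENT OF CANDIDATE MATRICES

Let $\mathcal N$ be a $(\gamma/T)$-net of $\{B\in\mathbb R^{n\times d}:\|B\|\le S\}$, and let $\mathcal U$ be a $(\gamma/T)$-net of $4ST\,\mathbb B\subseteq\mathbb R^n$. Put
$$Q:=11ST^2/\gamma,\qquad L:=2nd\log Q+\log(6T^2/\delta).$$

For $t\ge2$, let $m=m(t)$ be the largest power of two that is smaller than $t$, and let $\tau:=\sqrt{L/m}$. Rounds with the same $m$ form an *epoch*, which has at most $m$ rounds. Since $L\ge4$, we have $\tau\ge2/T$.

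Each candidate $B$ treats its own residuals from the first $m$ rounds as noise samples, which gives the function
$$\hat F_t^B(w):=\Big(\frac1m\sum_{i\le m}g_t(z_i-Bx_i+w)^2\Big)^{1/2}.$$
The candidate predicts that $F_t(Ax+u)$ equals $\hat F_t^B(Bx+u)$. Algorithm 1 compares each pair of candidates on the earlier rounds of the current epoch. For each such round, it uses the translate of the current constraint set on which the two candidates disagree most.

> **Algorithm 1:** Risk intervals in round $t\ge2$.
>
> 1. For each $B,B'\in\mathcal N$ and each $m<s<t$, let $u_s\in\mathcal U$ maximize $|\hat F_t^B(Bx_s+u)-\hat F_t^{B'}(B'x_s+u)|$, breaking ties in a fixed order. Set
> $$p_s=\hat F_t^B(Bx_s+u_s)^2,\qquad q_s=\hat F_t^{B'}(B'x_s+u_s)^2,\qquad Y_s=g_t(z_s+u_s)^2 .$$
> 2. With the convention $0/0=0$, compute the score
> $$Z_t(B,B')=\sum_{m<s<t}\frac{p_s-q_s}{p_s+q_s}\Big(Y_s-\frac{p_s+q_s}2\Big).$$
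> 3. Keep the candidates $\mathcal C_t=\{B\in\mathcal N:\ Z_t(B,B')\ge-250L\text{ for all }B'\in\mathcal N\}$.
> 4. Return
> $$\underline F_t(x)=\Big(\min_{B\in\mathcal C_t}\hat F_t^B(Bx)-5\tau\Big)_+,\qquad \overline F_t(x)=\min\Big\{1,\ \max_{B\in\mathcal C_t}\hat F_t^B(Bx)+5\tau\Big\}.$$

If $t=1$ or $\mathcal C_t$ is empty, the interval is $[0,1]$. Note that $Z_t(B,B')=-Z_t(B',B)$.

*Theorem 1:* Algorithm 1 produces risk intervals with budget
$$\Gamma=C\,nd^3\iota^3\log^2T,$$
where $C$ is an absolute constant.

The proof rests on two lemmas. The first says that the residuals of a surviving candidate look identically distributed, as far as translates of $g_t$ can tell. To state it, define
$$H_t^B(w):=\Big(\frac1m\sum_{i\le m}F_t\big((A-B)x_i+w\big)^2\Big)^{1/2},$$
$$e_{t,s}(B):=\sup_{\|w\|\le3ST}\big|F_t\big((A-B)x_s+w\big)-H_t^B(w)\big| .$$
Fix $B^\circ\in\mathcal N$ with $\|A-B^\circ\|\le\gamma/T$.

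*Lemma 3:* With probability at least $1-\delta/2$, the following hold for all $2\le t\le T$.

1) $|\hat F_t^B(w)-H_t^B(w)|\le4\tau$ for all $B\in\mathcal N$ and $\|w\|\le5ST$.

2) $|\hat F_t^{B^\circ}(B^\circ x+u)-F_t(Ax+u)|\le5\tau$ for all $x\in\mathbb B$ and $\|u\|\le4ST$.

3) $B^\circ\in\mathcal C_t$.

4) $\sum_{m<s<t}e_{t,s}(B)^2\le3000L$ for every $B\in\mathcal C_t$.

*Proof:* Fix $t$, $B$ and $w$. Since $g_t$ is not random, the variable $g_t(z_i-Bx_i+w)^2$ has conditional mean $F_t((A-B)x_i+w)^2$ given the past and $x_i$. By part 2 of Lemma 2, $|\hat F_t^B(w)-H_t^B(w)|\le3\tau$ except with probability $2Te^{-L}$. A union bound over $t$, $B$ and a $(\gamma/T)$-net of $5ST\,\mathbb B$ has failure probability at most $2T^2Q^{2nd}e^{-L}=\delta/3$. Passing from the net to the whole ball adds at most $2/T\le\tau$. This proves 1).

For every $i$, the point $(A-B^\circ)x_i+B^\circ x+u$ is within $2\gamma/T$ of $Ax+u$. Hence $H_t^{B^\circ}(B^\circ x+u)$ is within $2/T$ of $F_t(Ax+u)$, and 2) follows from 1).

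Now fix $t$ and $B$, and consider the quantities that define $Z_t(B^\circ,B)$. The values $u_s,p_s,q_s$ are determined by the first $m$ rounds and $x_s$. The conditional mean of $Y_s$ is therefore $\mu_s:=F_t(Ax_s+u_s)^2$. Put
$$c_s:=\frac{p_s-q_s}{p_s+q_s},\qquad\Delta_s:=\frac{(p_s-q_s)^2}{p_s+q_s}.$$
Then $|c_s|\le1$, $c_s^2p_s\le\Delta_s$ and $(\sqrt{p_s}-\sqrt{q_s})^2\le\Delta_s$. Part 1 of Lemma 2 gives
$$\sum_sc_s(\mu_s-Y_s)\le\frac1{16}\sum_sc_s^2\mu_s+16L\tag{3}$$
for all $t$ and $B$, except with probability $TQ^{nd}e^{-L}\le\delta/6$.

By 2), we have $|\sqrt{p_s}-\sqrt{\mu_s}|\le5\tau$. It follows that
$$c_s^2\mu_s\le2\Delta_s+50\tau^2,\qquad |c_s(p_s-\mu_s)|\le10\tau\sqrt{\Delta_s}+25\tau^2\le\frac{\Delta_s}8+225\tau^2 .$$
There are fewer than $m$ terms, so $\sum_s\tau^2\le L$. Combining these bounds with (3),
$$Z_t(B^\circ,B)=\frac12\sum_s\Delta_s-\sum_sc_s(\mu_s-Y_s)-\sum_sc_s(p_s-\mu_s)\ \ge\ \frac14\sum_s\Delta_s-250L.\tag{4}$$
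This proves 3).

If $B\in\mathcal C_t$, then antisymmetry gives $Z_t(B^\circ,B)\le250L$, and so $\sum_s\Delta_s\le2000L$ by (4). Given $\|w\|\le3ST$, choose $u\in\mathcal U$ within $\gamma/T$ of $w-Bx_s$. Using 1), 2) and the maximality of $u_s$,
$$
\begin{aligned}
\big|F_t((A-B)x_s+w)-H_t^B(w)\big|&\le\big|F_t(Ax_s+u)-H_t^B(Bx_s+u)\big|+\tau\\
&\le\big|\hat F_t^{B^\circ}(B^\circ x_s+u)-\hat F_t^B(Bx_s+u)\big|+10\tau\\
&\le\sqrt{\Delta_s}+10\tau .
\end{aligned}
$$
Therefore $\sum_se_{t,s}(B)^2\le(\sqrt{2000}+10)^2L\le3000L$, which is 4). ■

### B. BOUNDING THE WIDTHS

A candidate that fits the past actions can still be wrong about a new one. The second lemma limits how often this happens. Among sufficiently many actions, two disjoint groups of equal size have nearly the same sum. The latest action in these groups is then nearly a signed sum of earlier ones. Because the fit in Lemma 3 is uniform over translates, it can be carried along this sum one step at a time.

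*Lemma 4:* Let $K,\Lambda\ge1$, $h\in[1/T,1]$ and $N\le T$, and let $x_1,\dots,x_N\in\mathbb B\subseteq\mathbb R^d$. For each $j\in[N]$, let $\phi_j,\psi_j$ be real functions on $\mathbb R^d$, where $\phi_j$ is $\Lambda$-Lipschitz. Put
$$e_{ji}:=\sup_{\|y\|\le T}|\phi_j(x_i+y)-\psi_j(y)| .$$
Suppose that, for every $j$,
$$\sum_{i<j}e_{ji}^2\le K\qquad\text{and}\qquad|\phi_j(x_j)-\psi_j(0)|>h .$$
Then $N\le64K\ell^2/h^2$, where $\ell:=d\log_2(10\Lambda T^3)$.

*Proof:* Assume $N\ge1$. Sample each index independently with probability $q:=h/(4\sqrt{KN})$. Discard a sampled index $j$ if the sum of $e_{ji}$ over the sampled $i<j$ exceeds $h/2$. By Cauchy–Schwarz, that sum has mean at most $q\sqrt{KN}=h/4$. By Markov's inequality, a sampled index is thus discarded with probability at most $1/2$. Hence some $J\subseteq[N]$ satisfies
$$|J|\ge\frac{qN}2=\frac h8\sqrt{\frac NK},\qquad\sum_{i\in J,\ i<j}e_{ji}\le\frac h2\quad\text{for all }j\in J.\tag{5}$$

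We claim that any two distinct subsets $I,I'\subseteq J$ of equal size satisfy
$$\Big\|\sum_{i\in I}x_i-\sum_{i\in I'}x_i\Big\|>\frac h{2\Lambda}.\tag{6}$$
Suppose not. After removing common elements, we may assume that $I$ and $I'$ are disjoint and nonempty. By symmetry, we may also assume that the largest index $j$ of $I\cup I'$ lies in $I$. Write $I=\{j,a_1,\dots,a_k\}$ and $I'=\{b_0,b_1,\dots,b_k\}$, and define
$$\omega_0:=x_{b_0},\qquad \omega_l:=\omega_{l-1}-x_{a_l}+x_{b_l}\quad(l\in[k]).$$
The failure of (6) means that $\|x_j-\omega_k\|\le h/(2\Lambda)$.

Taking $y=0$ in the definition of $e_{jb_0}$ gives $|\phi_j(\omega_0)-\psi_j(0)|\le e_{jb_0}$. For $l\ge1$, take $y=\omega_{l-1}-x_{a_l}$, whose norm is at most $2l\le T$. Then
$$|\phi_j(\omega_l)-\phi_j(\omega_{l-1})|=|\phi_j(x_{b_l}+y)-\phi_j(x_{a_l}+y)|\le e_{jb_l}+e_{ja_l}.$$
The indices $a_l$ and $b_l$ are distinct elements of $J$ that are smaller than $j$. Summing and using (5) gives $|\phi_j(\omega_k)-\psi_j(0)|\le h/2$. The Lipschitz property then gives $|\phi_j(x_j)-\psi_j(0)|\le h$, which is a contradiction. This proves (6).

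All subset sums lie in $T\mathbb B$, and there are at most $T+1$ possible sizes of a subset. A volume comparison based on (6) yields
$$2^{|J|}\le(T+1)(1+4\Lambda T/h)^d\le(10\Lambda T^3)^d .$$
Thus $|J|\le\ell$, and the result follows from (5). ■

The Lipschitz constant enters only through the volume comparison, which is why $\gamma$ has only a logarithmic effect.

*Proof of Theorem 1:* The interval endpoints are continuous because $\mathcal C_t$ is finite. Work on the event of Lemma 3. Parts 2) and 3), with $u=0$, show that the intervals contain $F_t(Ax)$.

Fix an epoch. For each round $t$ in it, let
$$h_t:=\max_{B\in\mathcal C_t}|F_t(Ax_t)-H_t^B(Bx_t)|\le1,$$
and let $B_t$ attain the maximum. Define
$$\phi_t(y):=F_t\big(B_tx_t+(A-B_t)y\big),\qquad\psi_t(y):=H_t^{B_t}\big(B_tx_t+(A-B_t)y\big).$$
Then $\phi_t$ is $(2S/\gamma)$-Lipschitz and $|\phi_t(x_t)-\psi_t(0)|=h_t$. For $\|y\|\le T$, the point $w=B_tx_t+(A-B_t)y$ has norm at most $3ST$. Hence $|\phi_t(x_s+y)-\psi_t(y)|\le e_{t,s}(B_t)$ for $m<s<t$.

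For $h\in[1/T,1]$, apply Lemma 4 to the rounds of the epoch with $h_t>h$, taking $K=3000L$ and $\Lambda=2S/\gamma$. There are at most $64K\ell^2/h^2$ such rounds. Summing over the epoch,
$$\sum_th_t^2=\int_0^12h\,\#\{t:h_t>h\}\,dh\le\frac1T+128K\ell^2\log T .$$
Part 1) of Lemma 3 gives $W_t(x_t)\le2h_t+18\tau$. Since $\sum_t\tau^2\le L$, the epoch contributes $\mathcal O(L\ell^2\log T)$ to the sum of squared widths. There are $\mathcal O(\log T)$ epochs, and the first round contributes $1$. Finally, $L=\mathcal O(nd\iota)$ and $\ell=\mathcal O(d\iota)$. ■

## VI. OPTIMISTIC ALGORITHMS

Both algorithms in this section use the intervals from Algorithm 1. We write $\mathcal E$ for the intersection of the events in Lemma 1 and Definition 1, so that $\mathbb P(\mathcal E)\ge1-3\delta/4$.

### A. MIXOPT

MixOpt solves the benchmark's problem with optimistic rewards and risks. It then mixes the solution with the baseline until the pessimistic risk is acceptable.

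> **Algorithm 2:** MixOpt.
>
> 1. Let $\tilde\pi_t$ maximize $\mathbb E_\pi U_t$ over distributions on $\mathcal X_t$ with $\mathbb E_\pi\underline F_t^2\le\alpha$. If there are none, play $\bar x_t$.
> 2. Let $\lambda_t$ be the largest $\lambda\in[0,1]$ with $\lambda\,\mathbb E_{\tilde\pi_t}\overline F_t^2+(1-\lambda)\alpha/2\le\alpha$.
> 3. With probability $\lambda_t$ draw $x_t$ from $\tilde\pi_t$, and otherwise play $\bar x_t$.

Line 1 optimizes over the convex hull of a compact planar set. When it is feasible, it has a solution that is supported on at most two actions.

*Theorem 2:* Under Assumptions 1–3, with probability at least $1-\delta$, MixOpt satisfies (1) and
$$R_T^\gamma=\mathcal O\big(\sqrt{\Gamma T/\alpha}\big)=\tilde{\mathcal O}\big(\sqrt{nd^3T/\alpha}\big).$$

*Proof:* Work on $\mathcal E$. By (2), Assumption 3 and line 2,
$$\mathbb E_{\pi_t}r_t\le\lambda_t\mathbb E_{\tilde\pi_t}\overline F_t^2+(1-\lambda_t)\alpha/2\le\alpha ,$$
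which is (1). Also by (2), every distribution available to the benchmark is feasible in line 1. Hence $\mathbb E_{\tilde\pi_t}U_t\ge v_t^\gamma$. Since expected rewards lie in $[-1,1]$,
$$v_t^\gamma-\mathbb E_{\pi_t}\theta^\top x\le\lambda_t\mathbb E_{\tilde\pi_t}[U_t(x)-\theta^\top x]+2(1-\lambda_t)\le2\beta\,\mathbb E_{\pi_t}\|x\|_{V_t^{-1}}+2(1-\lambda_t).\tag{7}$$

To bound $1-\lambda_t$, put $b:=(\mathbb E_{\tilde\pi_t}W_t^2)^{1/2}$ and $a_t:=(\mathbb E_{\pi_t}W_t^2/\alpha)^{1/2}$, so that $\lambda_tb^2\le\alpha a_t^2$. Minkowski's inequality gives $\mathbb E_{\tilde\pi_t}\overline F_t^2\le(\sqrt\alpha+b)^2$. If $\lambda_t<1$, then line 2 holds with equality, and
$$(1-\lambda_t)\frac\alpha2=\lambda_t\big(\mathbb E_{\tilde\pi_t}\overline F_t^2-\alpha\big)\le\lambda_t(2\sqrt\alpha\,b+b^2)\le\alpha(2a_t+a_t^2).$$
Thus $1-\lambda_t\le\min\{1,4a_t+2a_t^2\}\le6a_t$. Summing (7) and applying Cauchy–Schwarz,
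$$R_T^\gamma\le2\beta\Big(T\sum_t\mathbb E_{\pi_t}\|x\|_{V_t^{-1}}^2\Big)^{1/2}+12\Big(\frac T\alpha\sum_t\mathbb E_{\pi_t}W_t^2\Big)^{1/2}.$$

Apply part 2 of Lemma 2 to the sequences $\|x_t\|^2_{V_t^{-1}}$ and $W_t(x_t)^2$, with $L':=\log(16T/\delta)$ in place of $L$. Outside a further event of probability $\delta/4$,
$$R_T^\gamma\le2\beta\sqrt T\big(\sqrt{2d\log(1+T)}+3\sqrt{L'}\big)+12\sqrt{T/\alpha}\,\big(\sqrt\Gamma+3\sqrt{L'}\big).$$
The first term is $\mathcal O(d\iota\sqrt T)$, so both terms are $\mathcal O(\sqrt{\Gamma T/\alpha})$. ■

Any polynomial bound on the probability of landing near the boundary gives the same rate against the exact benchmark.

*Corollary 1:* Suppose that $r_t^s(x)-r_t(x)\le C_0s^{c_0}$ for all $t$, $x\in\mathcal X_t$ and $s\in(0,1]$, where $C_0\ge1$ and $c_0>0$. If $\gamma\le(C_0T)^{-1/c_0}$, then Theorem 2 holds with $R_T^0$ in place of $R_T^\gamma$.

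*Proof:* Any $\pi$ with $\mathbb E_\pi r_t\le\alpha$ has $\mathbb E_\pi r_t^\gamma\le\alpha+1/T$. Mixing in the baseline with weight $\min\{1,2/(\alpha T)\}$ brings this down to at most $\alpha$. Therefore
$$\sum_t(v_t^0-v_t^\gamma)\le\min\{2T,4/\alpha\}\le\sqrt{8T/\alpha}.\qquad■$$

For example, the hypothesis holds when the noise has a bounded density and the constraint set is a fixed bounded set whose boundary has upper Minkowski dimension less than $n$. This includes every bounded set described by polynomial equations and inequalities, such as a bounded region of feasible power injections. The hypothesis also holds for lattice-valued outputs when each $\mathcal G_t$ is a union of cells centered at lattice points. With $\gamma=(C_0T)^{-1/c_0}$, the density bound, the size of the boundary and the lattice spacing affect the regret only through $\log C_0$.

### B. PATHOPT

Action-wise safety requires a restriction on the benchmark. Indeed, let $\mathcal X_t=\{0,1\}$, $\mathcal G_t=(-\infty,1/2]$ and $A\in\{0,1\}$, with no noise. Playing $0$ reveals nothing about $A$, so an action-wise safe learner tries the action $1$ with probability at most $\delta$. We therefore compete with the actions that can be approached from the baseline.

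*Definition 2 (Accessible Action):* For $\kappa\ge1$, an action $x$ is *$\kappa$-accessible* in round $t$ if there is a continuous path in $\mathcal X_t$ from $\bar x_t$ to $x$ on which every point $x'$ satisfies
$$\big(\theta^\top(x-x')\big)_+\le\kappa\big(1-r_t^\gamma(x')/\alpha\big).$$

In particular, any action that is joined to the baseline by a path with $r_t^\gamma\le(1-\xi)\alpha$, for some $\xi\in(0,1]$, is $(2/\xi)$-accessible. The shapes of the path and of $\mathcal G_t$ play no role.

> **Algorithm 3:** PathOpt, with parameter $\kappa$.
>
> 1. Form the pessimistic set $\mathcal Y_t^p=\{x\in\mathcal X_t:\overline F_t(x)\le\sqrt\alpha\}\cup\{\bar x_t\}$.
> 2. Play $x_t\in\arg\max_{x\in\mathcal Y_t^p}\big(U_t(x)+2\kappa W_t(x)/\sqrt\alpha\big)$.

*Theorem 3:* With probability at least $1-\delta$, PathOpt has $r_t(x_t)\le\alpha$ for all $t$, and every sequence of $\kappa$-accessible actions $x_t^\star$ satisfies
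$$\sum_{t=1}^T\theta^\top(x_t^\star-x_t)=\mathcal O\big(\kappa\sqrt{\Gamma T/\alpha}\big).$$

*Proof:* On $\mathcal E$, safety follows from (2) and Assumption 3. We show that the maximum in line 2 is at least $\theta^\top x_t^\star$. This is immediate if $x_t^\star\in\mathcal Y_t^p$.

Otherwise, let $x'$ be the first point of the path with $\overline F_t(x')\ge\sqrt\alpha$. By continuity, either $x'=\bar x_t$ or $\overline F_t(x')=\sqrt\alpha$, so $x'\in\mathcal Y_t^p$. Definition 2 implies $r_t^\gamma(x')\le\alpha$. Hence
$$W_t(x')\ge\sqrt\alpha-\sqrt{r_t^\gamma(x')}\ge\frac{\alpha-r_t^\gamma(x')}{2\sqrt\alpha}\ge\frac{\sqrt\alpha}{2\kappa}\,\theta^\top(x_t^\star-x'),$$
and the objective at $x'$ is at least $\theta^\top x_t^\star$.

In both cases,
$$\theta^\top(x_t^\star-x_t)\le2\beta\|x_t\|_{V_t^{-1}}+2\kappa W_t(x_t)/\sqrt\alpha .$$
Summing with Cauchy–Schwarz, Lemma 1 and Theorem 1 completes the proof. ■

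In the classical setting of chance-constrained programming, neither accessibility nor the resolution costs anything significant. A distribution $P$ is *log-concave* if $P(sK_1+(1-s)K_0)\ge P(K_1)^sP(K_0)^{1-s}$ for convex Borel sets $K_0,K_1$ and $s\in[0,1]$. Every distribution with a log-concave density has this property [19].

*Corollary 2:* Suppose that $P$ is log-concave, each $\mathcal G_t$ is convex, each $\mathcal X_t$ is star-convex about $\bar x_t$, and $r_t^\rho(\bar x_t)\le\alpha/2$ for some $\rho\in(0,1]$. Then PathOpt with $\kappa=8$ and $\gamma=\rho/T$ is action-wise safe. With probability at least $1-\delta$, its regret against the exact values $\sup\{\theta^\top x:x\in\mathcal X_t,\ r_t(x)\le\alpha\}$ is $\tilde{\mathcal O}(\sqrt{nd^3T/\alpha})$.

*Proof:* Let $r_t(x)\le\alpha$, and put $x(s):=sx+(1-s)\bar x_t$ for $0\le s\le1-1/T$. Define
$$K_1:=\mathcal G_t-Ax,\qquad K_0:=\{\eta:\operatorname{dist}(A\bar x_t+\eta,\mathcal G_t^c)\ge\rho\}.$$
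If $\eta\in sK_1+(1-s)K_0$, then convexity places $Ax(s)+\eta$ at distance at least $(1-s)\rho\ge\gamma$ from $\mathcal G_t^c$. Therefore
$$1-r_t^\gamma(x(s))\ge(1-\alpha)^s(1-\alpha/2)^{1-s}\ge(1-\alpha)e^{(1-s)\alpha/2}\ge1-\alpha+(1-s)\alpha/4 .$$
The reward at the endpoint $x(1-1/T)$ exceeds the reward at $x(s)$ by at most $2(1-s)$. The endpoint is thus $8$-accessible, and its reward is within $2/T$ of $\theta^\top x$. Now apply Theorem 3. ■

## VII. LOWER BOUNDS

### A. STATISTICAL LIMITS

The next theorem shows that the factor $\sqrt{T/\alpha}$ in Theorem 2 is necessary even when $P$ is known. Letting $\gamma\to0$, it also shows that no sublinear bound on $R_T^0$ can hold uniformly over all sets and noise distributions.

*Theorem 4:* Let $n=1$, $d\ge2$, $S=\sqrt d$, $\alpha\le1/4$, $\delta\le1/8$ and $\gamma\le2^{-7}$. Every learner that is safe under Assumptions 1–3 has, on some instance,
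$$\mathbb E R_T^\gamma\ge c\min\Big\{T,\ \sqrt{d\log(1/\gamma)\,T/\alpha}\Big\},$$
where $c>0$ is an absolute constant. This holds even if $\theta$ and $P$ are known.

*Proof:* We hide one bit in each base-8 digit of $A$. Let $b:=\lfloor\log_8(1/(16\gamma))\rfloor\ge1$ and $\nu:=8^{-b}/2$, so that $\gamma\le\nu/8$. For digits $\sigma_{ij}\in\{1,5\}$ with $i<d$ and $j\in[b]$, put
$$A_i=\sum_{j=1}^b\sigma_{ij}8^{-j},\qquad A_d=0,\qquad\theta=\mathbf e_d,\qquad x^{ij}=\tfrac12(8^{j-b}\mathbf e_i+\mathbf e_d).$$
The action $x^{ij}$ has reward $1/2$, and $Ax^{ij}/\nu\in\sigma_{ij}+[0,5/7]+8\mathbb Z$.

Let $k:=\min\{(d-1)b,T\}$ and $T':=\lfloor T/k\rfloor$. Choose $k$ pairs $(i,j)$ and order them so that $j$ is nonincreasing. Each pair receives a block of $T'$ rounds with action set $\{0,x^{ij}\}$. Any remaining rounds have action set $\{0\}$.

Put $\varepsilon:=\min\{1,(8\alpha T')^{-1/2}\}$. The noise is $\eta=\nu(\xi+8N)$, where $N$ is uniform on $[M]$ for a large $M$. Independently of $N$, the variable $\xi$ equals $0$ with probability $(1+\varepsilon)\alpha$, equals $4$ with probability $\alpha$, and is otherwise uniform on $\{2,6\}$. In every round, the unsafe region is
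$$\mathcal G_t^c=\nu\big((7/8,15/8)+8\mathbb Z\big).$$
For all available actions, $r_t^\gamma=r_t$. The baseline $0$ has risk zero. The action $x^{ij}$ has risk $(1+\varepsilon)\alpha$ if $\sigma_{ij}=1$, and risk $\alpha$ if $\sigma_{ij}=5$.

Fix a block $(i,j)$ and all the other digits, and compare the two values of $\sigma_{ij}$. In earlier blocks, changing this digit shifts each output by a multiple of $8\nu$. The effect of such a shift in total variation vanishes as $M\to\infty$. Within the block, the output of $x^{ij}$ is shifted by $4\nu$. Up to a vanishing error, this exchanges the probabilities of $\xi=0$ and $\xi=4$, which has Kullback–Leibler divergence $\alpha\varepsilon\log(1+\varepsilon)\le\alpha\varepsilon^2$. By the chain rule and Pinsker's inequality, the two histories up to the end of the block are within total variation
$$\sqrt{T'\alpha\varepsilon^2/2}+o(1)\le3/8$$
for $M$ large enough.

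If $\sigma_{ij}=1$, safety forces $\pi_t(x^{ij})\le1/(1+\varepsilon)$ throughout the block with probability at least $7/8$. The same event thus has probability at least $1/2$ when $\sigma_{ij}=5$. In that case the benchmark always plays $x^{ij}$, and the event costs at least $\varepsilon/4$ per round. Averaging over independent uniform digits gives expected regret at least $kT'\varepsilon/16\ge T\varepsilon/32$. The claim follows from $\varepsilon\ge\min\{1,\sqrt{k/(8\alpha T)}\}$ and $b=\Omega(\log(1/\gamma))$. ■

### B. COMPUTATIONAL LIMITS

For fixed $n$ and $d$, Algorithm 1 evaluates an interval with a number of distance computations that is polynomial in $T$, $S$ and $1/\gamma$. The cost is exponential in $nd$. Under a standard cryptographic assumption, some superpolynomial dependence on the dimension is unavoidable at this level of generality.

The *learning parity with noise* (LPN) assumption [4] concerns samples $(a,\ \sigma^\top a+\xi\bmod2)$. Here $\sigma\in\{0,1\}^k$ is a uniform secret, and each sample has a fresh uniform $a\in\{0,1\}^k$ and a fresh $\xi\sim\mathrm{Bernoulli}(1/8)$. The assumption is that no polynomial-time algorithm distinguishes such samples from uniform ones with constant advantage.

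*Proposition 1:* Let $n=1$, $S=\sqrt d$, $\alpha=1/4$, $\delta=1/8$ and $\gamma=1/(4d)$. Under the LPN assumption, no safe learner that runs in time polynomial in $d$ and $T$ guarantees $\mathbb ER_T^\gamma\le T/16$ at a horizon $T$ polynomial in $d$. This holds even with two actions per round and known $\theta$ and $P$.

*Proof:* See Appendix B. ■

## VIII. CONCLUSION

When safety is a chance constraint on the observed output, a randomized learner with a safe baseline attains $\tilde{\mathcal O}(\sqrt{nd^3T/\alpha})$ regret for arbitrary constraint sets and arbitrary unknown i.i.d. noise. The proof tests candidate models on translates of the constraint set, and controls the resulting intervals through additive relations among the actions.

The dependence on the dimensions is not settled, since our upper and lower bounds differ by a factor of $d\sqrt n$, up to logarithms. It also remains to identify classes of sets and noise distributions that admit polynomial-time risk intervals, and to extend the construction to systems with a state.

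## APPENDIX

### A. PROOF OF LEMMA 2

Let $X_i:=c_i(\mu_i-Y_i)$. It satisfies $|X_i|\le1$, has conditional mean zero, and has conditional variance at most $c_i^2\mu_i$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\lambda\sum_iX_i-\lambda^2\sum_ic_i^2\mu_i)$ is a supermartingale. Markov's inequality gives 1).

For 2), write $Y:=\sum_iY_i$ and $M:=\sum_i\mu_i$. Apply 1) with $c_i\equiv1$ and with $c_i\equiv-1$, for each $\lambda=1/k$ with $k\in[T]$. On the intersection of these events, the choice $k=\max\{1,\lceil\sqrt{M/L}\rceil\}$ gives $|Y-M|\le2\sqrt{ML}+L$. If $M\ge L$, then $|\sqrt Y-\sqrt M|\le|Y-M|/\sqrt M\le3\sqrt L$. Otherwise, $|\sqrt Y-\sqrt M|\le\sqrt{|Y-M|}\le\sqrt{3L}$. ■

### B. PROOF OF PROPOSITION 1

Let $k=d-1$ and $\nu=1/(2d)$, so that $\gamma=\nu/2$. Given samples $(a_t,b_t)$, consider the instance
$$A=(\sigma^\top,0),\qquad\theta=\mathbf e_d,\qquad\mathcal X_t=\{0,(\nu a_t,1/2)\},\qquad\mathcal G_t^c=\nu\big((1/2,3/2)+2\mathbb Z\big).$$
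Rewards are noiseless, and $\eta=\nu(\xi+2N)$ with $N$ uniform on $[2^k]$. Here $r_t^\gamma=r_t$, and the baseline $0$ has risk $1/8$. The other action has risk $1/8$ if $\sigma^\top a_t$ is even, and risk $7/8$ if it is odd. In odd rounds, (1) allows this action with probability at most $1/6$. In even rounds, declining it costs $1/2$.

We simulate the learner without knowing $\sigma$. When it plays $0$, we return fresh noise. When it plays the other action, we return $\nu(b_t+2N)$ with a fresh $N$. For LPN samples, this simulation is within total variation $Tk2^{-k}=o(1)$ of the real interaction.

Let $\chi_t$ indicate that the nonzero action is played, and let $X:=\frac1T\sum_t\chi_t(-1)^{b_t}$. For uniform samples, $\mathbb EX=0$, because $\chi_t$ is chosen before $b_t$ is used. For LPN samples, each round is even with probability at least $1/2$. The regret and safety guarantees then give
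$$\mathbb EX\ge\frac34\Big(\frac12-\frac{2\,\mathbb ER_T^\gamma}T-\frac1{12}-\delta\Big)-o(1)\ge\frac18-o(1).$$
Accepting with probability $(1+X)/2$ distinguishes the two cases with constant advantage, which contradicts the LPN assumption. ■
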